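# Sign-Corrected Temporal Difference Learning: Why It Converges and How Fast

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) learning is often fast but can diverge, while gradient descent (GD) is stable but often slow. Schnell et al. (2025) combined the signs of GD with the magnitudes of TD. Their main theorem gives convergence and convergence rates for this method in two dimensions, and its proof classifies the dynamics on a family of cones cut out by eigenvectors. We give a short, self-contained proof under fewer assumptions. Convergence follows from one inequality for the quadratic loss. The rates follow from a scalar recursion for the polar angle, together with the observation that one coordinate of a zigzagging trajectory does not zigzag. We recover the original zigzag bound and sharpen it to an equality up to second order in the learning rate. The same inequality for the loss yields a necessary and sufficient condition for convergence in every dimension.

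## 1 Introduction

Temporal difference (TD) learning is a standard way to estimate values in reinforcement learning (Sutton, 1988). Its update is in general not a gradient, and with function approximation it may diverge (Baird, 1995). Gradient descent (GD) on the squared Bellman error avoids this danger, but ill-conditioning makes it slow.

The GDS-TDM method of Schnell et al. (2025) moves each parameter in the direction chosen by GD and by the distance chosen by TD. Its guarantee is their Theorem 3, whose proof takes up most of their appendix. The difficulty is that the update is discontinuous, so a trajectory may switch between two linear maps forever. Their proof determines every possible long-term behavior and then checks that each one converges.

We treat convergence and speed separately. Our contributions are the following:

- We prove convergence without following the trajectory through the regions. This part works in any dimension.
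- We obtain both rates from the motion of the polar angle. The zigzag rate is read off a single coordinate, with no need to know how often each side is visited.

## 2 Background

**The Update Rule** Let $D$ be symmetric and positive-definite, and let $R$ be a real matrix of the same size. They represent GD and TD, respectively. With all operations taken componentwise and $\operatorname{sign}(0)=0$, the method is

$$x_{t+1}=x_t+\eta H(x_t),\qquad H(x)=-\operatorname{sign}(Dx)\cdot|Rx|. \tag{1}$$

Norms are Euclidean, so $\|H(x)\|\le\|R\|\|x\|$. As in the original proof, rates refer to a trajectory with $x_0\neq0$:

$$c=\limsup_{t\to\infty}\big(\|x_t\|/\|x_0\|\big)^{1/t}.$$

**Regions and Switching Lines** In two dimensions, the plane is partitioned into the regions

$$A_s=\{x:\operatorname{sign}(Dx)\cdot\operatorname{sign}(Rx)=s\},\qquad s\in\{-1,0,1\}^2 .$$

The field $H$ can jump only on the two *switching lines* $(Dx)_k=0$, $k=1,2$. Of the genericity assumptions in Appendix A.3 of Schnell et al., we keep only the following:

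> **(N)** $R$ is invertible, and $Rd$ has no zero component whenever $d\ne0$ lies on a switching line.

**Parameters of a Zigzag** Let $d$ be a unit vector with $(Dd)_k=0$, and let $j$ be the other index. Put $r=\|Rd\|$, and let $\epsilon\in(0,\pi/2)$ be the acute angle between $Rd$ and the $k$-th axis, along which the sign flips. Thus $|Rd|_j=r\sin\epsilon$. Let $K$ be the condition number of $D$ and $f$ a unit eigenvector for its smallest eigenvalue. Define

$$\tau(f,K)=\frac{(K-1)\,|f_1f_2|}{1+(K-1)f_j^2}. \tag{2}$$

This function is nondecreasing in $K$. It is strictly increasing if $f_1f_2\neq0$, which holds whenever $D$ is not diagonal.

## 3 The Convergence of Sign-Corrected Temporal Difference Learning

### 3.1 Convergence Rates in Two Dimensions

The following is Theorem 3 of Schnell et al. (2025), with the rates made explicit. All proofs are in Appendix A.

**Theorem 1:** Let $D\in\mathbb R^{2\times2}$ be symmetric and positive-definite, and let $R\in\mathbb R^{2\times 2}$ satisfy (N). There is an $\eta_{\max}>0$ such that for all $0<\eta<\eta_{\max}$ and all $x_0\ne0$:

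i.) On $A_s$ we have $H(x)=R_sx$, where $R_s=-\operatorname{diag}(s)R$.

ii.) The iterates $x_t$ converge to $0$.

iii.) If $x_t\in A_s$ for all $t\ge t_0$, then $-R_s$ has real eigenvalues $\lambda_s\le\mu_s$, and $c=1-\eta\lambda_s$. The only exception is that $\lambda_s<\mu_s$ and $x_{t_0}$ is an eigenvector for $\mu_s$. This happens only for a null set of $x_0$ and gives the faster rate $c=1-\eta\mu_s$.

iv.) Otherwise, and in particular when convergence occurs across two regions, $x_t$ eventually stays within an angle $O(\eta)$ of a unit vector $d$ on a switching line. With the parameters of this $d$,

$$c=1-\eta\,r\sin\epsilon\,\sqrt{1+\tau(f,K)^2}+O(\eta^2)\ \le\ 1-\eta G,\qquad G=r\sin(\epsilon/2)\sqrt{1+\tau(f,K)^2}. \tag{3}$$

The function $G$ is positive and, like $\tau$, monotonically increasing in $K$. The threshold $\eta_{\max}$ and the implied constants depend only on $D$ and $R$.

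**Comparison with the Original Statement** We do not need the original assumptions that $D$ has distinct eigenvalues, that the $R_s$ are diagonalizable, or that their eigenvectors avoid certain lines. Two details of the wording also need comment.

First, the exception in iii.) is absent from the original statement. The original proof sets it aside as an edge case and establishes $c\le1-\eta\lambda_s$, which Theorem 1 gives without exception. Appendix B shows that the edge case does occur.

Second, $G$ is the function constructed in the original proof. Inserting their equation (55) into their (50) and (51) gives $r\sin(\epsilon/2)/\cos\theta$, where $\cos\theta=|d_j|=(1+\tau^2)^{-1/2}$. Their notation $G(f,K,\epsilon)$ suppresses the factor $r$, which must be present because rescaling $R$ is the same as rescaling $\eta$. Their proof defines $\epsilon$ as we do, but their statement calls it the angle between $d$ and $Rd$. A bound in terms of that angle follows as well.

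**Corollary 1:** In case iv.), let $\psi\in[0,\pi]$ be the angle between $d$ and $Rd$. Then $c\le1-\eta\widehat G$, where $\widehat G=\frac r2\max\{0,\ \tau(f,K)\sin\psi-|\cos\psi|\}$ is nondecreasing in $K$.

No bound in terms of $\psi$ can be both monotone in $K$ and positive everywhere (Appendix B). The angle used in the original proof is therefore the right parameter.

### 3.2 Generalizing to Arbitrary Dimension

Call a matrix a *row mixture* of $D$ and $R$ if, for each $k$, its $k$-th row is the $k$-th row of $D$ or of $R$.

**Corollary 2:** Let $D\in\mathbb R^{n\times n}$ be symmetric and positive-definite, and let $R\in\mathbb R^{n\times n}$. The iteration (1) converges to $0$ from every $x_0$ for all sufficiently small $\eta>0$ if and only if all row mixtures are invertible. For each $D$, this holds for almost every $R$.

### 3.3 The Complete Argument

The proof of Theorem 1 has four steps.

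1. To first order, a step lowers $x^TDx$ by $2\eta\sum_k|Dx|_k|Rx|_k$. This expression is continuous although $H$ is not, so compactness gives convergence.
2. Whether a step turns clockwise or counterclockwise depends only on the direction of $x$. Both senses occur, so a trajectory with small steps cannot circle the origin.
3. A trajectory that changes region forever must therefore return to one ray forever. It is then trapped near that ray, and the ray lies on a switching line.
4. Near the line $(Dx)_k=0$, only the $k$-th sign flips. The other coordinate shrinks by almost the same factor at every step, and that factor is the rate.

## 4 Related Work

The only earlier proof of Theorem 1 that we know is that of Schnell et al. (2025). It subdivides the regions along eigenvectors of the $R_s$, classifies the dynamics on each piece in conic coordinates, glues the pieces together in two stages, and estimates the zigzag rate in an averaged model. We need neither the classification nor the averaging. We do keep three of its ideas: small steps reach only neighboring sectors, continuity prevents zigzags away from the switching lines, and opposite senses of rotation prevent circling. Their averaged model also predicts the first-order constant in (3). They motivate the method by its angle of at most $\pi/2$ with the GD update, but their proof does not use the loss as a Lyapunov function.

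That use of the loss is classical for updates that make an acute angle with the negative gradient (Polyak & Tsypkin, 1973). Karimi et al. (2016), Li et al. (2021) and Leplat et al. (2025) apply it to sign descent with step lengths derived from the gradient. Our proof of ii.) is the same argument, with (N) supplying the required lower bound when the step lengths come from an unrelated field.

Reducing a homogeneous planar map to a map of directions is also standard; see the survey by Simpson & Meiss (2012). The zigzag is a discrete counterpart of sliding motion (Filippov, 1988), which Leplat et al. (2025) study for the sign gradient flow. Our proofs do not invoke any result from these works.

## 5 Conclusion

The convergence of GDS-TDM is a descent property and holds for almost every pair $D,R$ in any dimension. Two dimensions are needed only for the exact rates, where directions can be ordered by an angle. In higher dimensions several signs may flip persistently at once, and we leave the rates in that situation open.

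## A Mathematical Proofs

### A.1 Theorem 1

We impose finitely many upper bounds on $\eta$, each depending only on $D$ and $R$. Their minimum is $\eta_{\max}$.

**Linearity (Part i)** For $x\in A_s$,

$$H(x)=-\operatorname{sign}(Dx)\cdot\operatorname{sign}(Rx)\cdot Rx=-\operatorname{diag}(s)Rx .$$

**Descent (Part ii)** Let $V(x)=x^TDx$ and $\Phi(x)=\sum_k|Dx|_k|Rx|_k$. For $x\neq0$, both $Dx$ and $Rx$ are nonzero, and by (N) at least one of them has no zero component. Hence $\Phi(x)>0$, and $\Phi$ has a minimum $m>0$ on the unit circle. For $\eta\le m/(\|D\|\|R\|^2)$,

$$V(x+\eta H(x))=V(x)-2\eta\,\Phi(x)+\eta^2V(H(x))\le V(x)-\eta m\|x\|^2\le\Big(1-\frac{\eta m}{\|D\|}\Big)V(x). \tag{4}$$

Therefore $x_t\to0$.

**The Polar Angle** Identify $\mathbb R^2$ with $\mathbb C$, and write $u=e^{i\varphi}$ and $h(\varphi)=H(u)/u$. Require $\delta:=2\eta\|R\|<1/2$. Since $H$ is positively homogeneous, a point of argument $\varphi$ is multiplied by $1+\eta h(\varphi)$ in one step, and $|\eta h|\le\delta/2$. So $x_t\neq0$, and we can choose real arguments $\varphi_t$ of $x_t$ with

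$$\varphi_{t+1}=\varphi_t+g(\varphi_t),\qquad g=\operatorname{Arg}(1+\eta h).$$

The principal argument is $2$-Lipschitz on the disc $|z-1|\le1/2$. We obtain two facts:

(a) $|g|\le\delta$, and $g$ has the sign of $\omega:=\operatorname{Im}h=u_1H(u)_2-u_2H(u)_1$.

(b) On an interval where $\operatorname{sign}(Du)$ is constant, $h$ is $2\|R\|$-Lipschitz. There $g$ is $2\delta$-Lipschitz, so $\varphi+g(\varphi)$ is increasing.

Mark every $\varphi\in\mathbb R$ at which a component of $Du$ or $Ru$ vanishes. Between consecutive marks, $u$ stays in one region, so $\omega$ is a quadratic form in $u$. Unless it vanishes identically there, mark its finitely many zeros too. The marks form a discrete $2\pi$-periodic set that does not depend on $\eta$. Call the open intervals between them *gaps*. On each gap, the region and the sign of $g$ are constant. Require $\delta$ to be smaller than the length of every gap.

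**The Angle Is Bounded** Reflecting one coordinate preserves (N) and the form of (1), and it negates $D_{12}$. For this step we may thus assume $D_{12}\ge0$. The cone in which both components of $Du$ are positive has edges spanned by $(-D_{12},D_{11})$ and $(D_{22},-D_{12})$. Inside it,

$$\omega=u_2|Ru|_1-u_1|Ru|_2 .$$

By (N), the right side is positive on the first edge and negative on the second. So $g>0$ on some gap and $g<0$ on another. Steps are shorter than gaps, so $\varphi_t$ cannot pass the first gap downward or the second upward. Both recur with period $2\pi$, and hence $(\varphi_t)$ is bounded.

**Convergence within One Region (Part iii)** Here $x_t=(I+\eta R_s)^{t-t_0}x_{t_0}$. If $R_s$ had no real eigenvector, then $\det(u,R_su)$ would have constant sign and be bounded away from $0$ on the unit circle. By (a) and the formula for $g$, the same would hold for $g(\varphi_t)$, $t\ge t_0$, and $(\varphi_t)$ would be unbounded.

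So $I+\eta R_s$ has real eigenvalues $1-\eta\lambda_s\ge1-\eta\mu_s>0$. By the Jordan form, $c$ equals the first of these unless $x_{t_0}$ is an eigenvector for the second, in which case it equals the second. Finally, $x_{t_0}$ is the image of $x_0$ under one of countably many products of the invertible matrices $I+\eta R_{s'}$. The exceptional $x_0$ therefore lie on countably many lines.

**Trapping near a Switching Line (Part iv)** Now suppose that the region changes infinitely often. At each change, the closed interval between $\varphi_t$ and $\varphi_{t+1}$ contains a mark. Since $(\varphi_t)$ is bounded, one mark $p$ is met in this way infinitely often. In particular, $\varphi_t$ enters $J=[p-\delta,p+\delta]$.

It never leaves $J$. Indeed, let $\varphi_t\in(p,p+\delta]$. Since $p$ is met again, there is a first $t'>t$ with $\varphi_{t'}\le p$. Then $\varphi_{t'-1}$ lies in $(p,p+\delta]$ and $g(\varphi_{t'-1})<0$. This interval lies in one gap, so $g(\varphi_t)<0$ too, and $\varphi_{t+1}\in J$. The case $\varphi_t\in[p-\delta,p)$ is symmetric, and the case $\varphi_t=p$ follows from (a).

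The vector $d=e^{ip}$ lies on a switching line. Otherwise (b) would apply on $J$, and $(\varphi_t)$ would eventually be monotone. It would then remain in one of $[p-\delta,p)$, $\{p\}$ and $(p,p+\delta]$, and hence in one region.

**The Zigzag Rate (Part iv)** Let $(Dd)_k=0$, and let $j$ be the other index. Then $d_j(Dd)_j=d^TDd>0$. For small $\eta$, it follows that $u_j$ and $(Du)_j$ have the same sign throughout $J$, and that $|u_j|\ge|d_j|/2$ there. Put $q(u)=|Ru|_j/|u_j|$, which is Lipschitz near $d$. For all large $t$,

$$(x_{t+1})_j=\big(1-\eta\,q(e^{i\varphi_t})\big)(x_t)_j=\big(1-\eta\,q(d)+O(\eta^2)\big)(x_t)_j ,$$

with an error bound uniform in $t$. Since $1\le\|x_t\|/|(x_t)_j|\le2/|d_j|$, we conclude that

$$c=1-\eta\,q(d)+O(\eta^2). \tag{5}$$

It remains to evaluate $q(d)$. The matrix $D$ is a positive multiple of $KI-(K-1)ff^T$, so $(Dd)_k=0$ gives $|d_k|/|d_j|=|D_{12}|/D_{kk}=\tau$. Thus $1/|d_j|=\sqrt{1+\tau^2}$ and

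$$q(d)=r\sin\epsilon\,\sqrt{1+\tau^2}>G .$$

There are only four possible vectors $d$. One more bound on $\eta$ therefore makes the error in (5) smaller than $\eta(q(d)-G)$ for all of them, which proves (3). $\qquad\blacksquare$

### A.2 Corollaries 1 and 2

**Corollary 1** Write $Rd=r(\cos\psi\;d+\sin\psi\;d^\perp)$ with a unit vector $d^\perp$ orthogonal to $d$. Since $|d^\perp_j|=|d_k|=\tau|d_j|$, we have $q(d)\ge r(\tau\sin\psi-|\cos\psi|)$. From $\sin(\epsilon/2)\ge\frac12\sin\epsilon$ we get $G\ge q(d)/2\ge\widehat G$. $\qquad\blacksquare$

**Corollary 2** Each of the conditions $\Phi(x)=0$ and $H(x)=0$ says that, for every $k$, either $(Dx)_k=0$ or $(Rx)_k=0$. Equivalently, some row mixture annihilates $x$. If all row mixtures are invertible, then $\Phi$ has a positive minimum $m$ on the unit sphere, and (4) applies unchanged. If one is singular, then (1) has a nonzero fixed point for every $\eta$.

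The determinant of each row mixture is a polynomial in $R$ that is nonzero at $R=D$. Its zero set is therefore a null set. $\qquad\blacksquare$

## B Two Counterexamples

These examples justify the wording of Theorem 1 and play no part in its proof.

**The Exception in Part iii** Take

$$D=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad R=\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad x_0=(1,1).$$

Assumption (N) holds, and $x_t=(1-4\eta)^tx_0$ stays in $A_{(1,1)}$ for $\eta<1/4$. The rate is $1-4\eta$, although $\lambda_{(1,1)}=2$.

**The Angle in Part iv** For $3<K<4$, take

$$D=\begin{pmatrix}K+1&1-K\\1-K&K+1\end{pmatrix},\qquad R=\frac1{\sqrt5}\begin{pmatrix}1&2\\-2&1\end{pmatrix}.$$

The condition number is $K$, while $f=(1,1)/\sqrt2$, $r=1$ and $\psi=\arctan2$ do not depend on $K$. The switching lines are spanned by $(K-1,K+1)$ and $(K+1,K-1)$. The matrix $\sqrt5R$ maps these vectors to $(3K+1,3-K)$ and $(3K-1,-K-3)$, so (N) holds.

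Let $d=e^{ip}$ be the first of these vectors, normalized. As $\varphi\to p$ from below and from above, $\omega$ tends to positive multiples of

$$+(K+1)(3K+1)-(K-1)(K-3)>0\quad\text{and}\quad-(K+1)(3K+1)-(K-1)(K-3)<0,$$

respectively. For small $\eta$, the interval $J$ is therefore invariant, and no trajectory in it can remain strictly on one side of $p$. All but countably many initial angles in $J$ never hit $p$, and these give trajectories that zigzag across two regions. By (5),

$$c=1-\eta\,\frac{K-3}{\sqrt5\,(K+1)}+O(\eta^2).$$

Suppose a bound $c\le1-\eta\widetilde G(f,K,\psi)$ holds for all small $\eta$. Then $\widetilde G(f,K,\psi)\le(K-3)/(\sqrt5(K+1))$ for $3<K<4$. If $\widetilde G$ is nondecreasing in $K$, letting $K\downarrow3$ shows that $\widetilde G(f,K,\psi)\le0$ for all $K\le3$.
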